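# A Heisenberg Limit for the Number of Distinct Evolution Times in Quantum Phase Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an early fault-tolerant quantum computer, repeating a circuit is easier than preparing a new one. We determine how accurately Hadamard tests can estimate a ground-state energy when only $K$ distinct evolution times are available. The initial state has overlap at least $p$ with the ground state and the spectral gap is $\Delta$. No sparsity or grid condition is assumed. For $K$ between $1/p$ and $1/\Delta$, up to logarithms, and maximal runtime $T_{\max}$ long enough to resolve the gap, the optimal error of a non-adaptive protocol with $M$ shots is
$$\Theta\left(\frac{1}{pT_{\max}}\Big(\frac{1-p}{K}+\frac1{\sqrt M}\Big)\right),$$
with absolute constants. Integer times attain this rate, with quadratically fewer distinct circuits than Gaussian filter methods. Adaptivity gains at most a factor $\sqrt{\log K}$, and deterministic schedules cannot beat $K^{-1/2}$. We also show that the sum of the *distinct* evolution times obeys a Heisenberg limit of its own. For $p\le1/2$, accuracy $\epsilon\le\Delta$ and polynomially many shots, its optimal value is $\widetilde\Theta(\min\{1/(p\epsilon),\Delta^{-2}\})$.

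## 1 Introduction

Most quantum phase estimation (QPE) algorithms for early fault-tolerant devices share one circuit, the Hadamard test [2]. They sample the signal $\langle\Psi|e^{-iHt}|\Psi\rangle$ on a set of times $\mathcal T$ and extract an eigenvalue of $H$ classically. Three costs matter for a target accuracy $\epsilon$:

- the maximal runtime $T_{\max}$, which sets the circuit depth;
- the number of shots $M$, which together with $T_{\max}$ controls the total runtime;
- the number $K=|\mathcal T|$ of distinct times, which counts the circuits to be compiled and calibrated.

Yi, Zhou and Takahashi [1] singled out the third cost and called it the experimental complexity. Using compressed sensing, they made $K$ polylogarithmic for sparse signals whose dominant frequencies lie near a common shifted grid. They then asked how far discrete sampling can shorten the maximal runtime, what its limit is, and whether it can match Gaussian filter methods.

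In the presence of a gap, those methods [4, 5] make the depth factor $\zeta=\epsilon T_{\max}$ arbitrarily small even at constant overlap. They also work with integer times, but they use about $\zeta^{-2}$ of them. What remains is whether short depth is compatible with sparse sampling. We answer this for arbitrary initial states.

**Theorem 1 (Informal).** *Suppose the initial state has overlap at least $p$ with the ground state and the gap is at least $\Delta$. Up to logarithmic factors, let $T_{\max}\ge1/\Delta$, $1/p\le K\le1/\Delta$ and $M\ge K+p^{-2}$. The smallest error achievable by a non-adaptive protocol is*
$$\epsilon=\Theta\left(\frac{1}{pT_{\max}}\Big(\frac{1-p}{K}+\frac1{\sqrt M}\Big)\right).$$
*Adaptive protocols can improve the first term by at most $O(\sqrt{\log K})$. For a deterministic set of $K\ge p^{-2}$ times, the lower bound holds with $\sqrt K$ in place of $K$.*

The second term is ordinary shot noise. The first is an error floor that persists until the number of shots is exponential in a power of $1/(K\Delta)$. It shows that a small depth factor $\zeta$ costs $\Theta((1-p)/(p\zeta))$ distinct times. Polylogarithmic sampling therefore cannot reproduce the Gaussian filter improvement, but the square root of the Gaussian filter's sample count can.

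Section 2 gives the model, earlier results and the ideas. Section 3 contains the algorithm and the formal statements. Section 4 compares costs, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Main idea

### 2.1 Setup

Rescale $H$ so that its spectrum lies in $[0,\pi]$ and the unit time step is $1$. Let $\mu$ be the spectral measure of the initial state. The signal is
$$y(t)=\hat\mu(t)=\int e^{-iEt}\,d\mu(E).$$
An energy $E$ is *$(p,\Delta)$-isolated* if $\mu(\{E\})\ge p$ and the rest of $\mu$ lies at distance at least $\Delta$ from $E$. Let $\mathcal P(p,\Delta)$ be the set of probability measures on $[0,\pi]$ whose smallest support point $E_0$ is $(p,\Delta)$-isolated. The choice $\Delta=0$ means that no gap is promised.

A *shot* with time $t$ and ancilla phase $\varphi$ returns $\pm1$ with mean $\operatorname{Re}(e^{i\varphi}y(t))$. Since $y(-t)=\overline{y(t)}$, we identify $t$ with $-t$.

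A *$(K,N,M)$-protocol* is a classical randomized procedure that, for every sequence of outcomes, takes at most $M$ shots at times in a set $\mathcal T\subset[0,N]$ with $|\mathcal T|\le K$. It has *accuracy $\epsilon$* if, for every $\mu\in\mathcal P(p,\Delta)$, its output is within $\epsilon$ of $E_0$ with probability at least $2/3$. There are three types of protocol:

- *fixed*: $\mathcal T$ is deterministic;
- *non-adaptive*: $\mathcal T$ may be random, but is drawn before the first shot;
- *adaptive*: each time may depend on all earlier outcomes.

Restricting to finite-dimensional Hamiltonians changes none of our results. Indeed, rounding the excited energies up to a fine grid perturbs $y$ arbitrarily little on $[0,N]$.

Throughout, $N\ge6$ and $K,M\ge2$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants that may change between occurrences.

| Notation | Meaning |
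|---|---|
| $N$ | bound on $T_{\max}$ |
| $K$, $M$ | number of distinct times, number of shots |
| $\eta=1-p$ | bound on the residual weight |
| $\zeta=\epsilon T_{\max}$ | depth factor |
| $T_{\rm dist}=\sum_{t\in\mathcal T}t$ | runtime with each circuit counted once |
| $\lVert\sigma\rVert$ | total variation norm of a signed measure |

### 2.2 Previous work

Robust phase estimation [6, 7] and QCELS [8] use few distinct times. They require an overlap above $1/2$, and their depth factor tends to zero only as $p\to1$. Lin and Tong [3] handle every overlap with $\widetilde O(p^{-2})$ independently drawn times. Wang et al. [4] and QMEGS [5] use the gap to reduce the depth, again drawing a new time for each sample. Compressed sensing was brought to QPE in [1], and Castaldo and Corni [9] gave numerical evidence for an off-grid version.

Known lower bounds for QPE count queries [10] or Fisher information [11]. They charge for every repetition, so they place no constraint on $K$. We are not aware of an earlier lower bound that trades $K$ against the depth.

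In sparse Fourier transformation on a grid, all coefficients of a vector with unit $1$-norm can be recovered to error $1/k$ from $\widetilde O(k)$ random samples [14]. Deterministic schemes need $\widetilde\Theta(k^2)$ samples [15, 16]. Our upper bound uses the hashing by random dilation developed in that literature [12, 13], arranged so that no logarithm is lost.

The lower bounds in that literature do not apply here. They rely on the difficulty of recovering every coefficient, whereas we ask for one eigenvalue, which has an empty gap on one side and no spectrum on the other. Our lower bound is the main new step. It uses finite Blaschke products [17] and, for adaptivity, the Gaussian method of information-based complexity [18].

### 2.3 Why the rate is $1/K$

*Upper bound.* A filter built from $K$ independent random times has side lobes of size $K^{-1/2}$. A filter built from a random modular arithmetic progression has a few tall side lobes instead, and their average height is only $O(1/K)$. Their positions are random, so any given residual spectrum leaks $O(\eta/K)$ through the filter. Reading the phase of the filtered signal at a time of order $N$ gives error $O(\eta/(pKN))$.

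*Lower bound.* Move the ground energy by $\epsilon$. Up to time $N$, this has almost the same effect as adding a signed measure $\sigma$ of norm $O(p\epsilon N)$. Now place copies of $\sigma$ on a ladder of excited energies $d,2d,3d,\dots$, with random amplitudes $g_k$. The part of the signal that varies is
$$\hat\sigma(t)\Big(b+\sum_{k\ge1}g_ke^{-itkd}\Big),$$
where $b\in\{0,1\}$ records whether the ground energy was moved.

The protocol must therefore find the constant term of a power series from $K$ values on the unit circle. For any $K$ points, a Blaschke product cancels that term with coefficients of bounded weighted $2$-norm. Random amplitudes of size $e^{-k/(4K)}$ then hide $b$ from every choice of times. The ladder costs residual weight $O(K\cdot p\epsilon N)$, which is available when $\epsilon\ll\eta/(pKN)$.

## 3 Main results

### 3.1 Algorithm

Let
$$G_m(x)=\Big(\frac{\sin(mx/2)}{m\sin(x/2)}\Big)^2$$
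be the Fejér kernel normalized by $G_m(0)=1$. Put $m=\lfloor N/3\rfloor$. For an integer $\ell\ge1$ define
$$F(x)=G_m(x)\,G_{\lceil m/\ell\rceil}(x)^\ell=\sum_{t\in\mathbb Z}f(t)e^{itx},\qquad w=\frac{2\pi\ell}{m}.$$
Let $\Theta=\{\pi k/(32m):0\le k\le32m\}$. Fix a prime $Q\in(4m,8m)$, and write $\langle a\rangle$ for the representative of $a$ modulo $Q$ in $(-Q/2,Q/2)$.

**Algorithm 1 (Sampling one progression).** *Input:* length $B\le Q$, repetitions $h$, offset $n$.

1. Draw $s$ uniformly from $\{1,\dots,Q-1\}$.
2. For $|j|<B$, set $t_j=\langle sj\rangle$ and $c_j=\frac QB\big(1-\frac{|j|}B\big)f(t_j)$.
3. For each $j$ with $c_j\neq0$, form the empirical estimate $\bar y_j$ of $y(t_j+n)$, using $h$ fresh shots for the real part and $h$ for the imaginary part.
4. Return $Y(\theta)=\sum_jc_je^{i\theta(t_j+n)}\bar y_j$ for $\theta\in\Theta$.

**Algorithm 2 (Phase estimation by random progressions).** *Input:* $K,N,M,p$. Set $\ell=\lceil\log_4K\rceil$.

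1. Let $B_1=\min\{Q,\lceil2^{10}/p\rceil\}$ and $h_1=\lceil2^{18}/(B_1p^2)\rceil$. Let $R$ be the least odd integer above $8\log(1100N)$. Run Algorithm 1 with input $(B_1,h_1,0)$ independently $R$ times. Let $\hat A(\theta)$ be the median of the values $\operatorname{Re}Y(\theta)$.
2. Call $\theta\in\Theta$ a *peak* if $\hat A(\theta)\ge p/2$ and $\theta$ is the leftmost maximizer of $\hat A$ on $\Theta\cap[\theta-2w,\theta+2w]$.
3. Run Algorithm 1 once more, with $B=\min\{Q,\lfloor K/4\rfloor\}$, $h=\lfloor M/(8B)\rfloor$ and $n=\lfloor m/2\rfloor$.
4. For each peak $\theta$, output $\theta-\frac1n\arg Y(\theta)$, where $\arg\in(-\pi,\pi]$. The estimate of $E_0$ is the output for the leftmost peak.

All times are integers and can be drawn in advance. The classical post-processing consists of $O(\log N)$ fast Fourier transforms of length $O(N)$. The numerical constants have not been optimized.

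### 3.2 Statement of the main theorems

The effective filter of Algorithm 1 is $\Phi(x)=\sum_jc_je^{it_jx}$. The upper bound rests on the following lemma, proved in Appendix D.1.

**Lemma 1.** *For every $x$, we have $\Phi(x)\ge F(x)$ and $\mathbb E_s[\Phi(x)-F(x)]\le8/B$. If $B=Q$, then $\Phi=F$. Moreover, $\sum_jc_j^2\le64/B$.*

The lower bounds rest on the next lemma, proved in Appendix D.2. An *observer* reads the exact values of a function at no more than $K$ distinct real times. Observers come in the same three types as protocols. For $0<\alpha\le1/2$, put
$$\kappa_\alpha(K)=\begin{cases}2\sqrt K&\text{(fixed)},\\ 12K/\alpha&\text{(non-adaptive)},\\ 70K\sqrt{\log(2K/\alpha)}/\alpha&\text{(adaptive)}.\end{cases}$$

**Lemma 2 (Masking).** *Fix an integer $K\ge1$, a number $d>0$ and a type of observer. For the fixed type, fix also the set of times. There are numbers $a_k\ge0$ and random real sequences $(g^0_k)_{k\ge1}$, $(g^1_k)_{k\ge1}$ with these properties.*

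1. *$\sum_{k>L}a_k\le\kappa_\alpha(K)e^{-L/(8K)}$ for every integer $L\ge0$.*
2. *For each $b\in\{0,1\}$, with probability at least $1-\alpha$, $|g_k^b|\le a_k$ for all $k$.*
3. *Let $Z^b(t)=b+\sum_{k\ge1}g_k^be^{-itkd}$. For every observer of the given type, the transcripts for $Z^0$ and $Z^1$ are within total variation distance $\alpha$.*

**Theorem 2 (Upper bounds).** *Let $M\ge\max\{2K,\,Cp^{-2}\log N\}$.*

*(a) If $K\ge Cp^{-1}\log N$ and $N\Delta\ge C\log K$, then Algorithm 2 is a non-adaptive $(K,N,M)$-protocol with accuracy*
$$\epsilon=\frac{C}{pN}\Big(\frac\eta K+\frac1{\sqrt M}\Big).$$
*More generally, let $E$ be any $(p,\Delta)$-isolated energy of any probability measure on $[0,\pi]$. With probability at least $2/3$, there are at most $3/p$ outputs and one of them is within $\epsilon$ of $E$.*

*(b) If $K\ge Cp^{-1}\log N$, accuracy $C\log(2/p)/N$ is achievable non-adaptively with no gap.*

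*(c) If $K\ge Cp^{-2}\log N$, fixed protocols achieve (a) and (b), with $\eta/K$ replaced by $\eta\sqrt{\log N/K}$.*

*(d) If in (a) also $\min\{K,N\}\Delta\ge C\log M$, a modified last stage removes the term $\eta/K$.*

In the next theorem, $\kappa$ stands for $\sqrt K$, $K$ or $K\sqrt{\log K}$, according to whether the protocol is fixed, non-adaptive or adaptive.

**Theorem 3 (Lower bounds).** *Let $\Lambda=\log(20M)$. Every $(K,N,M)$-protocol with accuracy $\epsilon$ satisfies the following, even if it uses arbitrary real times.*

*(a) If $K\Lambda(\Delta+\Lambda/N)\le c$, then*
$$\epsilon\ge c\min\Big\{\frac{\eta}{pN\kappa},\frac1{K\Lambda}\Big\}.$$

*(b) If $K\Lambda\Delta\le c$ and $p\kappa\le c\eta$, then $\epsilon\ge c/(K\Lambda)$, however large $N$ is.*

*(c) If $\Delta\le1/2$, then $\epsilon\ge c\min\{1,1/(pN\sqrt M)\}$.*

Part (c) is the usual shot-noise bound, included for completeness. Part (b) says that with fewer than about $1/p$ distinct times, deep circuits are of no use. For fixed schedules this threshold is $1/p^2$.

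**Corollary 4 (The exact rate).** *Suppose*
$$Cp^{-1}\log N\le K\le\frac{c}{\Delta\log^2M},\qquad N\Delta\ge C\log K,\qquad M\ge\max\{2K,Cp^{-2}\log N\}.$$
*The optimal accuracy of non-adaptive $(K,N,M)$-protocols is within absolute constant factors of*
$$\frac1{pN}\Big(\frac{1-p}K+\frac1{\sqrt M}\Big).$$
*This holds both for integer times and for real times.*

*Proof.* Theorem 2(a) gives the upper bound. Since $1/N\le\Delta$, the hypothesis of Theorem 3(a) holds. Since $pK\ge1$, we have $\eta/(pNK)\le1/N\le1/(K\Lambda)$, so the first entry attains the minimum there. Finally $pN\sqrt M\ge1$, and Theorem 3(c) gives the second term. ∎

A protocol might try to evade these bounds by combining many short times with a few long ones. The last theorem rules this out.

**Theorem 5 (Heisenberg limit with free repetitions).** *Let $\epsilon\le\Delta\le1/2$ and $T\ge1$. Suppose an adaptive protocol with integer times and $M$ shots has accuracy $\epsilon$ and always satisfies $T_{\rm dist}\le T$. Then*
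$$T\ge\frac{c}{\log^{7/2}(20MT)}\min\Big\{\frac{1-p}{p\epsilon},\frac1{\Delta^2}\Big\}.$$
*For $p\le1/2$, a non-adaptive protocol with $M=\operatorname{poly}(1/(p\epsilon))$ attains this minimum up to a factor $\operatorname{polylog}(1/(p\epsilon))$.*

Theorem 2 is proved in Appendix B. Theorems 3 and 5 are proved in Appendix C.

## 4 Comparison with previous algorithms

The table compares proved guarantees; we report no numerical experiments. For algorithms that draw a new time for each sample, it lists the number of draws.

| Algorithm | Assumption | Depth factor $\zeta$ | Distinct times |
|---|---|---|---|
| Robust phase estimation [7] | $p$ above a constant $>1/2$ | $\gtrsim1-p$ | $O(\log\epsilon^{-1})$ |
| Compressed sensing [1] | sparse, nearly on a shifted grid | set by the off-grid part | $\operatorname{polylog}N$ |
| Lin–Tong [3] | any $p$ | $\widetilde O(1)$ | $\widetilde O(p^{-2})$ |
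| Wang et al. [4] | any $p$, gap | small | $\widetilde O(p^{-2}\zeta^{-2})$ |
| QMEGS [5] | dominant overlap, gap | small | $\widetilde O(\zeta^{-2})$ at constant $p$ |
| Theorem 2(b) | any $p$ | $O(\log(2/p))$ | $O(p^{-1}\log N)$ |
| Theorem 2(a) | any $p$, gap | small | $O(p^{-1}(\log N+(1-p)/\zeta))$ |

The saving in distinct times does not increase the total runtime. Theorem 2(a) needs $M=O(p^{-2}(\log N+\zeta^{-2}))$ shots. For $\zeta\le1/\sqrt{\log N}$, the total runtime is thus $O(1/(p^2\zeta\epsilon))$, which is the scaling of the Gaussian filter methods. For constant $\zeta$ the algorithm is Heisenberg-limited.

Our lower bounds are worst-case statements about the residual spectrum. They are consistent with [1], where the residual weight is assumed to be no larger than the order of the off-grid error.

## 5 Discussions

Up to logarithms, and for $p\le1/2$, the number of distinct times has three regimes. Below $1/p$, the error stays at $1/K$ or above whatever the depth. Between $1/p$ and $1/\Delta$, the number of times and the depth enter the error floor only through their product. Above $1/\Delta$, the gap can be resolved by consecutive samples and only shot noise remains. Discreteness of time costs nothing in the middle regime, while giving up randomness squares the required number of circuits.

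Some questions remain open.

- Does adaptivity really gain $\sqrt{\log K}$? In the proof, this factor comes only from keeping Gaussian spectral weights positive.
- What is the exact rate for fixed schedules? Our two bounds differ by $\sqrt{\log N}$.
- What is the trade-off when $y(t)$ is known exactly? Theorem 3(a) needs $\log M\lesssim1/(K\Delta)$.

## Appendix A. Standard results

The Fejér kernel has the expansion
$$G_m(x)=\sum_{|t|<m}\frac1m\Big(1-\frac{|t|}m\Big)e^{itx}.$$
It satisfies $0\le G_m\le1$, and $G_m(x)\le(\pi/(mx))^2$ for $|x|\le\pi$.

Hence $f$ is a convolution of symmetric probability distributions, one of which is bounded by $1/m$. The degree of $F$ is $m-1+\ell(\lceil m/\ell\rceil-1)<2m$. It follows that
$$0\le f\le1/m,\qquad\sum_tf(t)=1,\qquad f(t)=0\ \text{ for }|t|\ge2m.\tag{1}$$
Using $\cos u\ge1-u^2/2$ for the first inequality below, we also have, for $|x|\le\pi$,
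$$1-2m^2x^2\le F(x)\le\Big(\frac\pi{mx}\Big)^2,\qquad\quad 0\le F(x)\le4^{-\ell}\ \text{ if }|x|\ge w.\tag{2}$$

For probability laws $P,P'$, let $\varrho=\int\sqrt{dP\,dP'}$ be the Hellinger affinity. It is multiplicative over finite and countable products. We use the standard inequalities
$$\mathrm{TV}\le\sqrt{2(1-\varrho)},\qquad2(1-\varrho)\le\chi^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.\tag{3}$$

## Appendix B. Proof of Theorem 2

### B.1 Auxiliary lemma

Let $A(\theta)=\int F(\theta-E)\,d\mu(E)$.

**Lemma 3.** *Suppose $4^{-\ell}\le p/32$ and $|\hat A-A|\le p/8$ on $\Theta$.*

1. *If $\mu(\{E_0\})\ge p$, the first grid point with $\hat A\ge p/2$ lies in $(E_0-w,E_0]$.*
2. *There are at most $3/p$ peaks.*
3. *If $E$ is $(p,4w)$-isolated, some peak $\theta$ has $F(\theta-E)\ge21/32$ and $|\theta-E|\le4/m$. If $E=E_0$, it is the leftmost peak.*

*Proof.* Every $E\in[0,\pi]$ has a grid point $\theta_*\le E$ within distance $1/(8m)$. By (2), $F(\theta_*-E)\ge31/32$.

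(1) For $E=E_0$ we get $\hat A(\theta_*)\ge31p/32-p/8>p/2$. For $\theta\le E_0-w$, (2) gives $\hat A(\theta)\le p/32+p/8<p/2$.

(2) Distinct peaks are more than $2w$ apart. A peak has $A(\theta)\ge3p/8$, so $\mu((\theta-w,\theta+w))\ge3p/8-p/32>p/3$. These intervals are disjoint.

(3) Let $q=\mu(\{E\})\ge p$ and $I=\Theta\cap[E-3w,E+3w]$. The rest of $\mu$ is at distance at least $w$ from $I$, so
$$|\hat A(\theta)-qF(\theta-E)|\le5p/32\qquad(\theta\in I).$$
Let $\theta$ be the leftmost maximizer of $\hat A$ on $I$. Comparison with $\theta_*$ gives $\hat A(\theta)>p/2$ and $F(\theta-E)\ge21/32$. By (2), $|\theta-E|\le4/m<w$.

Thus $\Theta\cap[\theta-2w,\theta+2w]\subset I$, and $\theta$ is a peak. If $E=E_0$, a peak further left would lie below $E_0-w$, contradicting (1). ∎

### B.2 Part (a)

*Resources.* By (1), every time used is at most $2m+n\le N$ in absolute value. Step 1 uses at most $2B_1R\le K/2$ times and $4B_1h_1R\le M/2$ shots, once $C$ is large. Step 3 uses at most $2B\le K/2$ times and $4Bh\le M/2$ shots. Since $M\ge2K$, we have $h\ge1$ and $Bh\ge M/16$. The hypotheses also give $4^{-\ell}\le1/K\le p/32$ and $4w\le\Delta$.

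*One progression.* The output of Algorithm 1 can be written as
$$Y(\theta)=\int\Phi(\theta-E)e^{in(\theta-E)}\,d\mu(E)+z(\theta).\tag{4}$$
Given $s$, the estimates $\bar y_j$ are independent and unbiased, with variance at most $2/h$. Lemma 1 therefore gives $\mathbb E|z(\theta)|^2\le128/(Bh)$.

*First stage.* Fix $\theta\in\Theta$. In one run with $n=0$,
$$\operatorname{Re}Y(\theta)-A(\theta)=\int(\Phi-F)(\theta-E)\,d\mu(E)+\operatorname{Re}z(\theta).$$
The integral is nonnegative. It vanishes if $B_1=Q$, and otherwise has mean at most $8/B_1\le p/128$. So it exceeds $p/16$ with probability at most $1/8$. By Chebyshev's inequality, $|z(\theta)|>p/16$ with probability at most $2^{15}/(B_1h_1p^2)\le1/8$.

Hoeffding's inequality now gives $\Pr(|\hat A(\theta)-A(\theta)|>p/8)\le e^{-R/8}$. Since $|\Theta|\le11N$, the hypothesis of Lemma 3 holds with probability at least $0.99$.

*Last stage.* Condition on a successful first stage, and let $\theta$ be the peak that Lemma 3 associates with $E$. The last stage uses fresh randomness. By (4),
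$$Y(\theta)=\mu(\{E\})\,\Phi(\theta-E)\,e^{in(\theta-E)}+\xi,$$
where $\xi$ collects the rest of the spectrum and the shot noise. The coefficient $\mu(\{E\})\Phi(\theta-E)$ is real and at least $p/2$.

The rest of the spectrum has mass at most $\eta$ and is at distance at least $w$ from $\theta$. By (2) and Lemma 1,
$$\mathbb E|\xi|\le\eta\Big(4^{-\ell}+\frac8B\,1_{B<Q}\Big)+\sqrt{\frac{128}{Bh}}=O\Big(\frac\eta K+\frac1{\sqrt M}\Big).\tag{5}$$
With probability at least $0.9$, $|\xi|$ is at most ten times this bound. The hypotheses on $K$ and $M$ then give $|\xi|\le p/4$.

Adding $\xi$ rotates the main term by an angle of at most $\arcsin(2|\xi|/p)\le\min\{\pi/6,\pi|\xi|/p\}$. Since $n|\theta-E|\le2$, the argument does not wrap around. Therefore
$$\Big|\theta-\frac{\arg Y(\theta)}n-E\Big|\le\frac{\pi|\xi|}{pn}.\tag{6}$$
As $n\ge cN$, this proves (a). ∎

### B.3 Parts (b), (c) and (d)

(b) Run only Step 1, with $\ell=\lceil\log_4(32/p)\rceil$, and apply Lemma 3(1).

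(c) Let $B=\lfloor K/4\rfloor$. Draw $t_1,\dots,t_B$ independently from $f$ and set $\Phi(x)=B^{-1}\sum_j\cos(t_jx)$. The polynomial $\Phi-F$ has degree below $2m$. By Bernstein's derivative inequality, its supremum norm is at most twice its maximum modulus on $16m$ equally spaced points. Hoeffding's inequality and a union bound show that some choice of times satisfies
$$\|\Phi-F\|_\infty=O\big(\sqrt{\log N/K}\big),$$
which is at most $p/16$ by hypothesis. Fix that choice.

Use the times $\pm t_j$ with weights $1/(2B)$ and $h=\lfloor M/(8B)\rfloor$, once with offset $0$ and once with offset $n$. This takes at most $3B\le K$ times and $M$ shots. Let $\hat A=\operatorname{Re}Y$ for the first run. By Hoeffding's inequality, its shot noise exceeds $p/16$ at a given grid point with probability at most $2e^{-cMp^2}$. So Lemma 3 applies with probability at least $0.99$, for either choice of $\ell$.

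In the last stage, $\Phi(\theta-E)\ge21/32-1/16>1/2$ and $\mathbb E|\xi|=O(\eta\sqrt{\log N/K}+1/\sqrt M)$. Now apply (6).

(d) Let $\ell_1=\lceil\log_4M\rceil$ and $m_1=\lceil4\pi\ell_1/\Delta\rceil$. By hypothesis, $m_1\le\min\{m,K\}/8$. In the last stage, take $\Phi$ to be the filter $F$ built from $(m_1,\ell_1)$. Sample all its times with offset $n$ and $h=\lfloor M/(16m_1)\rfloor$. This uses at most $K/2$ times and $M/2$ shots.

By (2), $\Phi(\theta-E)\ge1/2$, and $\Phi\le1/M$ at distances between $\Delta/2$ and $\pi$. By (1), the shot noise has variance at most $2/(m_1h)\le64/M$. Thus $\mathbb E|\xi|=O(1/\sqrt M)$, and (6) applies. ∎

## Appendix C. Proofs of Theorems 3 and 5

### C.1 Auxiliary lemmas

The first lemma is proved in Appendix D.3.

**Lemma 4.** *For $N>0$ and $0<\gamma<1/2$, there is a real $C^1$ function $\phi_N$ supported in $|x|\le C\log(1/\gamma)/N$ such that $\|\phi_N'\|_1\le CN$ and $|\hat\phi_N(t)-1|\le\gamma$ for $|t|\le N$.*

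Moving the ground energy from $0$ to $3\epsilon$ adds the signed measure $\Gamma=p(\delta_{3\epsilon}-\delta_0)$. Note that
$$|\hat\Gamma|\le2,\qquad\|\Gamma*\phi_N\|\le3p\epsilon\|\phi_N'\|_1\le Cp\epsilon N.\tag{7}$$

The next lemma turns Lemma 2 into valid spectra. Theorem 3 needs only the case $J=0$.

**Lemma 5 (Hiding a shift).** *Consider a $(K,N,M)$-protocol of a given type. For $0\le j\le J$, let $\sigma_j$ be a real signed measure of total mass zero, supported in $[-v,v+3\epsilon]$. Let $X_j\subset[0,N]$, and suppose the protocol never uses more than $K_j$ distinct times in $X_j$, where $1\le K_j\le K$. Put*
$$\alpha=\frac1{20(J+1)},\qquad\kappa_j=\kappa_\alpha(K_j),\qquad L=\lceil8K\log(20M)\rceil.$$
*Assume:*

- *(H1) $\sum_j\kappa_j\|\sigma_j\|\le\eta$;*
- *(H2) for every $t\in[0,N]$,*
$$\Big|\hat\Gamma(t)-\sum_j\hat\sigma_j(t)\Big|+\sum_{j:\,t\notin X_j}(1+\kappa_j)|\hat\sigma_j(t)|\le\frac1{20M};$$
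- *(H3) $(L+1)(\Delta+3\epsilon+v)\le\pi$.*

*Then the protocol does not have accuracy $\epsilon$.*

*Proof.* Let $d=\Delta+3\epsilon+v$. Apply Lemma 2 with $(K_j,\alpha,d)$, independently for each $j$. For a fixed protocol, use the times $\mathcal T\cap X_j$. This gives $a_{j,k}$, $g^b_{j,k}$ and $Z_j^b$. Let $\mathcal G_b$ be the event that $|g^b_{j,k}|\le a_{j,k}$ for all $j,k$. It has probability at least $19/20$.

*The spectra.* On $\mathcal G_b$, define
$$\mu_b=p\,\delta_{3\epsilon b}+\sum_{j=0}^J\sum_{k=1}^L\big(a_{j,k}|\sigma_j|+g^b_{j,k}\sigma_j\big)*\delta_{kd}+\Big(\eta-\sum_{j=0}^J\sum_{k=1}^La_{j,k}\|\sigma_j\|\Big)\delta_\pi .$$
Off $\mathcal G_b$, use the same formula with $g=0$.

Each term of the ladder is a positive measure. The last coefficient is nonnegative by (H1), and the total mass is $1$. By (H3), everything except the first atom is supported in $[\Delta+3\epsilon,\pi]$. Hence $\mu_b\in\mathcal P(p,\Delta)$, with ground energy $3\epsilon b$.

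*The signals.* There is a function $y_*$, depending on neither $b$ nor $g$, such that on $\mathcal G_b$,
$$\hat\mu_b(t)=y_*(t)+b\,\hat\Gamma(t)+\sum_j\hat\sigma_j(t)\sum_{k=1}^Lg^b_{j,k}e^{-itkd}.$$
Compare this with
$$\tilde y_b(t)=y_*(t)+\sum_{j:\,t\in X_j}\hat\sigma_j(t)Z_j^b(t).$$
On $\mathcal G_b$ we have $|Z_j^b|\le1+\kappa_j$. The terms with $k>L$ contribute at most $\sum_j\|\sigma_j\|\kappa_je^{-L/(8K)}\le1/(20M)$. Together with (H2), this gives $|\hat\mu_b-\tilde y_b|\le1/(10M)$ on $[0,N]$.

*The simulation.* Run the protocol on shots generated from $\tilde y_b$, after projecting its values onto the closed unit disc. The projection does not increase the distance to $\hat\mu_b$. On $\mathcal G_b$, each simulated shot is therefore within total variation distance $1/(20M)$ of a true shot. Coupling the shots one at a time and allowing for the failure of $\mathcal G_b$, the true and simulated outputs are within $1/10$.

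The simulation reads $Z_j^b$ at no more than $K_j$ distinct times. Switch the functions from $Z_j^0$ to $Z_j^1$, one index at a time. In each switch, the rest of the simulation is an observer of the protocol's type. By Lemma 2, the two simulated outputs are within $(J+1)\alpha=1/20$.

The true output laws, averaged over the random spectra, are thus within $1/10+1/20+1/10<1/3$. A protocol with accuracy $\epsilon$ would give the interval $[-\epsilon,\epsilon]$ probability at least $2/3$ under $b=0$ and at most $1/3$ under $b=1$. This is a contradiction. ∎

### C.2 Proof of Theorem 3

(a) Apply Lemma 5 with $J=0$, $X_0=[0,N]$, $K_0=K$ and $\sigma_0=\Gamma*\phi_N$, where $\gamma=1/(40M)$. Then (H2) holds, and $v=O(\Lambda/N)$.

Suppose $\epsilon$ is smaller than the claimed bound. Since $\kappa_0=O(\kappa)$, (7) gives (H1) when $c$ is small. Since $L+1\le10K\Lambda$, the hypothesis and $\epsilon\le c/(K\Lambda)$ give (H3). So the protocol does not have accuracy $\epsilon$.

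(b) Take instead $\sigma_0=\Gamma$ and $v=0$. Then (H2) is trivial, and $\|\sigma_0\|=2p$ gives (H1). Condition (H3) holds whenever $\epsilon\le c/(K\Lambda)$.

(c) We may assume $3\epsilon\le1/2$. First let $p\le1/2$. Take $\mu_b=p\delta_{3\epsilon b}+\eta\nu$, with $\nu$ uniform on $[1,3]$. Then
$$1-|\hat\mu_b(t)|\ge\tfrac12\big(1-|\sin t/t|\big)\ge c\min\{1,t^2\},\qquad|\hat\mu_1(t)-\hat\mu_0(t)|\le3p\epsilon t.$$
Two $\pm1$ variables with means $a,a'$ have $\chi^2=(a-a')^2/(1-a^2)$. By (3), every shot has affinity at least $1-C(p\epsilon N)^2$.

For $p>1/2$, take $\mu_b=\delta_{3\epsilon b}$. The outcome $+1$ has probability $\cos^2((3\epsilon bt-\varphi)/2)$. The affinity is at least $\cos(3\epsilon t/2)$, so the same bound holds.

By induction on the shots, the two transcripts have affinity at least $1-CM(p\epsilon N)^2$, even for adaptive protocols. Their total variation distance must be at least $1/3$, so (3) gives $M(p\epsilon N)^2\ge c$. ∎

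### C.3 Proof of Theorem 5

*Lower bound.* In this proof let $\Lambda=\log(20MT)$. Distinct nonnegative integers with sum at most $T$ number at most $K=\lceil3\sqrt T\rceil$, and none exceeds $T$. We apply Lemma 5 with times in $[0,T]$.

Let $N_0=C_1K\Lambda^2$, where $C_1\ge1$ is chosen below, and let $N_j=2^jN_0$. Let $J\ge0$ be least with $N_J\ge T$, so $J=O(\Lambda)$. Put $\sigma_0=\Gamma*\phi_{N_0}$, $X_0=[0,T]$ and $K_0=K$. For $1\le j\le J$, put
$$\sigma_j=\Gamma*(\phi_{N_j}-\phi_{N_{j-1}}),\qquad X_j=(N_{j-1},T],\qquad K_j=\lfloor T/N_{j-1}\rfloor .$$
The protocol uses at most $K_j$ times in $X_j$. Also $1\le K_j\le K$ and $\kappa_j=O(K_j\Lambda^{3/2})$.

Use the same parameter $\gamma=\big(80M\sum_j(1+\kappa_j)\big)^{-1}$ for all the kernels. Then $\log(1/\gamma)=O(\Lambda)$, with a constant independent of $C_1$.

The sum of the $\sigma_j$ telescopes to $\Gamma*\phi_{N_J}$, so $|\hat\Gamma-\sum_j\hat\sigma_j|\le2\gamma$ on $[0,T]$. For $j\ge1$ and $t\le N_{j-1}$, we have $|\hat\sigma_j(t)|\le4\gamma$. Thus (H2) holds, and Lemma 5 implies that (H1) or (H3) fails.

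Since $N_0K_0=O(T\Lambda^2)$ and $N_jK_j\le2T$ for $j\ge1$, (7) gives
$$\sum_j\kappa_j\|\sigma_j\|\le Cp\epsilon\Lambda^{3/2}\sum_jN_jK_j\le Cp\epsilon T\Lambda^{7/2}.$$
If (H1) fails, then $T\ge c\eta/(p\epsilon\Lambda^{7/2})$.

We may take $v=O(\Lambda/N_0)$, and $L+1\le10K\Lambda$. Choose $C_1$ so that $(L+1)v\le1$. If (H3) fails, then $\epsilon\le\Delta$ gives $40K\Lambda\Delta>2$, and hence $T\ge c/(\Delta\Lambda)^2$. Either case gives the claimed bound.

*Upper bound.* Theorem 2(b) with $N=O(\epsilon^{-1}\log(2/p))$ gives $T_{\rm dist}\le KN=\widetilde O(1/(p\epsilon))$.

For the other entry of the minimum, run Algorithm 2 with $B=Q$, $\ell=\lceil C\log(1/(p\epsilon))\rceil$ and $h=\lceil C/(p\epsilon)^2\rceil$. Take $N=O(\ell/\Delta)$ large enough that $4w\le\Delta$. The first inequality in (5) gives $|\xi|\le p\epsilon/4$ with probability at least $0.9$, so (6) gives accuracy $\epsilon$. All times are integers in $[0,N]$, so $T_{\rm dist}\le N^2=\widetilde O(\Delta^{-2})$. ∎

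## Appendix D. Proof of technical lemmas

### D.1 Proof of Lemma 1

Since $f$ is supported in $(-Q/2,Q/2)$, Fourier inversion on $\mathbb Z_Q$ gives, for integers $|t|<Q/2$,
$$Qf(t)e^{itx}=\sum_{a\in\mathbb Z_Q}F(x+2\pi a/Q)\,e^{-2\pi iat/Q}.\tag{8}$$
Put $t=t_j\equiv sj\pmod Q$, multiply by $\frac1B(1-\frac{|j|}B)$ and sum over $j$. This yields
$$\Phi(x)=\sum_{a\in\mathbb Z_Q}F(x+2\pi a/Q)\,G_B(2\pi as/Q).$$
Every term is nonnegative, and the term $a=0$ equals $F(x)$.

For $a\ne0$, the residue $as$ is uniform on the nonzero residues. Since $B\le Q$, we have $\sum_{b\in\mathbb Z_Q}G_B(2\pi b/Q)=Q/B$. Hence
$$\mathbb E_s\,G_B(2\pi as/Q)=\frac{Q/B-1}{Q-1}\le\frac1B,$$
and this vanishes when $B=Q$. By (8) with $t=0$ and by (1), $\sum_aF(x+2\pi a/Q)=Qf(0)\le8$. This proves the claims about $\Phi$.

Finally, $0\le c_j\le\frac8B(1-\frac{|j|}B)$. So $\sum_jc_j\le8$ and $\sum_jc_j^2\le64/B$. ∎

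### D.2 Proof of Lemma 2

Let $r=e^{-1/(2K)}$ and $\rho_k=r^{k/2}=e^{-k/(4K)}$. Then $\sum_{k\ge1}\rho_k\le4K$ and $\sum_{k\ge1}\rho_k^2\le2K$.

**Cancelling the constant term.** We claim that for every set $\mathcal T$ of at most $K$ real times, there are real numbers $u_k$ with
$$1+\sum_{k\ge1}u_ke^{-itkd}=0\quad(t\in\mathcal T),\qquad\quad\sum_{k\ge1}\frac{u_k^2}{\rho_k^2}\le2.\tag{9}$$
Let $z_1,\dots,z_q$, with $q\le2K$, list the numbers $e^{\pm itd}$ for $t\in\mathcal T$. Define
$$u(z)=\prod_{j=1}^q\frac{1-\bar z_jz}{1-r\bar z_jz}=1+\sum_{k\ge1}u_kz^k.$$
This function is analytic in $|z|<1/r$ and vanishes at every $z_j$. Its coefficients are real because the list is closed under conjugation.

For $|\omega|=1$ we have $|1-r^{-1/2}\omega|=r^{-1/2}|1-r^{1/2}\omega|$. Hence $|u(z)|^2=r^{-q}$ on the circle $|z|=r^{-1/2}$. Parseval's identity on that circle gives
$$1+\sum_{k\ge1}u_k^2r^{-k}=r^{-q}\le e.$$
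This proves (9). No separation between the points $z_j$ is needed.

**Fixed observers.** Take $g^0=0$, $g^1=u$ and $a_k=|u_k|$. Then $Z^0=Z^1=0$ on $\mathcal T$. By Cauchy–Schwarz and (9),
$$\sum_{k>L}a_k\le\Big(2\sum_{k>L}\rho_k^2\Big)^{1/2}\le2\sqrt K\,e^{-L/(4K)}.$$

For the other two types, let $\lambda=3/\alpha$ and $g_k^b=\lambda\rho_kx_k$. The $x_k$ are independent, with a common law specified below that depends on neither $b$ nor $\mathcal T$. By (9), for each $\mathcal T$ the vector $\chi=(u_k/(\lambda\rho_k))_k$ satisfies
$$Z^b(t)=\sum_{k\ge1}\lambda\rho_k(x_k-b\chi_k)e^{-itkd}\quad(t\in\mathcal T),\qquad\|\chi\|_2^2\le\frac2{\lambda^2}.\tag{10}$$

**Non-adaptive observers.** Let $x_k$ have density $\psi^2$, where $\psi(x)=\cos(\pi x/2)1_{|x|\le1}$. Take $a_k=\lambda\rho_k$. Properties 1 and 2 are immediate.

Condition on $\mathcal T$, which is independent of $x$. Since
$$\|\psi-\psi(\cdot-a)\|_2^2\le a^2\|\psi'\|_2^2=\frac{\pi^2a^2}4,$$
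the laws of $x$ and $x-\chi$ have affinity at least $1-\pi^2\|\chi\|_2^2/8$. By (3), their total variation distance is at most $\pi\|\chi\|_2/2\le3/\lambda=\alpha$. By (10), the two transcripts are the same randomized function of $x$ and of $x-\chi$. This proves property 3.

**Adaptive observers.** Let $x_k$ be standard Gaussian, and take
$$a_k=\lambda\rho_k\sqrt{2\log(2K/\alpha)+2k/K}.$$
The Gaussian tail bound gives $\Pr(|g^b_k|>a_k)\le(\alpha/K)e^{-k/K}$. Summing over $k$ proves property 2. Since $\sqrt{1+x}\le2e^{x/8}$ for $x\ge0$, we have $a_k\le2\lambda\sqrt{2\log(2K/\alpha)}\,e^{-k/(8K)}$. Summing proves property 1.

For property 3, fix the observer's internal randomness, and treat the real and imaginary parts of each value as two queries. By (10), the $i$-th answer is $\langle v_i,x-b\chi\rangle$. Here $v_i\in\ell^2$ is determined by the earlier answers, and $\chi$ may be the vector associated with any set of at most $K$ times that contains those queried so far.

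Apply Gram–Schmidt to $v_1,v_2,\dots$. If $v_i$ lies in the span of its predecessors, its answer is the same linear combination of earlier answers for both values of $b$, and we discard it. Otherwise we obtain a new unit vector $e_i$, and the answer is equivalent to
$$\langle e_i,x\rangle-b\beta_i,\qquad\beta_i=\langle e_i,\chi\rangle .$$
The number $\beta_i$ does not depend on the admissible choice of $\chi$. Indeed, $\langle v_j,\chi\rangle$ equals $-1$ for a real part and $0$ for an imaginary part, and $e_i$ is a combination of $v_1,\dots,v_i$. So $\beta_i$ is determined by the earlier answers.

Given those answers, $\langle e_i,x\rangle$ is standard Gaussian under either value of $b$, because $e_i$ is orthogonal to all directions read so far. The chain rule gives
$$\mathrm{KL}=\frac12\,\mathbb E\sum_i\beta_i^2.$$
On each path, choose $\chi$ for the final set of times on that path. Bessel's inequality then gives $\sum_i\beta_i^2\le\|\chi\|_2^2\le2/\lambda^2$. Thus $\mathrm{KL}\le1/\lambda^2$, and (3) gives $\mathrm{TV}\le\alpha$. ∎

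### D.3 Proof of Lemma 4

It suffices to treat $N=1$ and set $\phi_N(x)=N\phi_1(Nx)$. Fix a real even Schwartz function $V$ with $0\le\hat V\le1$ and $\hat V=1$ on $[-2,2]$.

Let $k=\lceil\log_2(1/\gamma)\rceil\ge2$, and let $\tau$ be a random variable with density proportional to $(\sin(2\tau)/(2\tau))^{2k}$. The function $W(x)=\mathbb E\,e^{i\tau x}$ is proportional to the $2k$-fold convolution of $1_{[-2,2]}$. It is therefore real, $C^1$ and supported in $[-4k,4k]$.

The unnormalized density is at least $(4/5)^{2k}$ on $[-1/2,1/2]$. Also $\int_{|\tau|>1}|\tau|(2\tau)^{-2k}\,d\tau\le4^{-k}$. Hence
$$\mathbb E\big[|\tau|\,1_{|\tau|>1}\big]\le(5/8)^{2k}\le\gamma .$$
In particular, $\Pr(|\tau|>1)\le\gamma$ and $\|W'\|_\infty\le\mathbb E|\tau|\le2$.

Set $\phi_1=VW$. Then $\|\phi_1'\|_1\le\|V'\|_1+2\|V\|_1$, an absolute constant. Finally $\hat\phi_1(t)=\mathbb E\,\hat V(t-\tau)$, so $|\hat\phi_1(t)-1|\le\Pr(|\tau|>1)\le\gamma$ for $|t|\le1$. ∎
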